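# Existence of L¹-norm minimal controls for the wave equation and bodies of constant width

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study exact controls for the wave equation that have minimal norm in $L^1(0,T;L^2)$. A priori, such controls exist only as measures in time. We first consider Dirichlet boundary control of a bounded convex domain in $\mathbb R^n$, $n\ge2$. If the boundary is analytic and the width is not constant, we prove that every measure that steers one state in $L^2\times H^{-1}$ to another is an integrable function. Hence, if the system is exactly controllable, every initial state has an $L^1$-norm minimal control. For smooth bodies of constant width $d$ there is a critical time, equal to $d$ or $2d$. Under exact controllability, existence holds for all initial states below this time and fails for some initial states above it. For exactly controllable systems with distributed control, existence fails for a residual set of initial states of finite energy.

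KEY WORDS: $L^1$ optimal control; wave equation; boundary control; exact penalization; impulsive control; F. and M. Riesz theorem; constant width

## 1. INTRODUCTION

The *fuel consumption* of a control $u$ with values in a Hilbert space $U$ is the norm $\int_0^T\|u(t)\|_U\,dt$. For this cost, even the existence of an optimal exact control is in doubt. A minimizing sequence may concentrate in time, and its limit is then a measure instead of a function. In finite dimensions this is the usual situation, and the infimum is attained by finitely many impulses [2].

Gugat and Zuazua [1, Theorem 5] showed that in this problem the terminal constraint can be replaced by a nonsmooth penalty term without changing the set of solutions. They also observed that this set can be empty. They noted that optimal measures sometimes belong to $L^1(0,T;U)$, and that a proof calls for a regularizing effect of the state and adjoint equations.

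For a vibrating string, $L^1$-optimal boundary controls are known explicitly [3]. Optimal control problems for waves with measures in the space variable, or with controls of bounded variation in time, are studied in [4–6]. We know of no earlier existence result for $L^1$-norm minimal exact controls of waves in more than one space dimension.

In this paper, we show that for Dirichlet boundary control the answer is governed by the billiard rays that leave the boundary at a right angle. For a convex domain with analytic boundary and an exactly controllable system, the result is as follows.

- If the domain does not have constant width, an $L^1$-norm minimal control exists for every initial state in $L^2\times H^{-1}$.
- If it has constant width $d$, the same is true for $T<T_*$ and false for $T>T_*$. For controls on the whole boundary, $T_*=d$ in odd dimensions and $T_*=2d$ in even dimensions.

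The regularizing effect behind the existence statements does not come from optimality. It applies to *every* measure that satisfies the end conditions.

For distributed control we find the opposite behavior. If the system is exactly controllable, then for a residual set of initial states all optimal measures are singular. So the solution set in [1, Theorem 5] is generically empty. For the $L^2$-cost the roles are reversed: optimal distributed controls gain regularity in time, and optimal boundary controls do not (see [1, Section 4]).

Our proofs use classical geometric optics and the theorem of F. and M. Riesz [7]. Microlocal or differential constraints restrict the singular part of a measure in other settings too [8, 9]. Rays that leave and return at a right angle also appear in estimates for integrals of eigenfunctions [10]. For nonexistence we use an interpolating dual function, a device familiar from sparse recovery [11].

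### 1.1. A motivating example

Consider a plane wave $f(t-x_1)$ that passes the wall $x_1=0$ and then the wall $x_1=d+\alpha x_2$, where $0<x_2<1$. Let $u_1$, $u_2$ be controls on these walls that are measures on $[0,T]$ with values in $L^2(0,1)$. A model for the end conditions is

$$\iint f(t)\,u_1(dt,s)\,ds+\iint f(t-d-\alpha s)\,u_2(dt,s)\,ds=\int fF\,dt\qquad\text{for all } f\in C_c^\infty(\mathbb R),$$

where $F\in L^2(\mathbb R)$ represents the initial state.

If $\alpha=0$ and $T\ge d$, the impulses $u_1=\delta_0$, $u_2=-\delta_d$ cancel each other. They can be added to any solution.

If $\alpha\neq0$, the Cauchy–Schwarz inequality in $s$ bounds the second term by $|\alpha|^{-1/2}\|f\|_{L^2}\|u_2\|$. Hence the mean value of $u_1$ over the wall is an $L^2$-function of time. The front created by an impulse reaches the points of a tilted wall at different times, and no control in our class can absorb it.

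### 1.2. Structure of the paper

In Section 2, we define a critical time $T_*$ for every smooth domain and prove existence for $T<T_*$. In Section 3, we compute $T_*$ for analytic convex domains, for generic smooth convex domains of positive curvature, and for smooth bodies of constant width. For the latter, we prove that existence fails beyond $T_*$. Section 4 treats distributed control.

## 2. L¹-NORM OPTIMAL BOUNDARY CONTROL

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$-boundary $\Gamma$ and outer normal $\nu$. Let $\Gamma_0\subset\Gamma$ be open and nonempty. We put $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $U=L^2(\Gamma_0)$, and extend elements of $U$ by zero to $\Gamma$. States and controls are real. The system is

$$y_{tt}=\Delta y\ \text{ in }(0,T)\times\Omega,\qquad y=u\ \text{ on }(0,T)\times\Gamma,\qquad (y,y_t)(0)=z_0 . \tag{1}$$

### 2.1. Measures as controls

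Let $\mathcal M$ be the space of $U$-valued measures of finite variation on $[0,T]$, that is, the dual of $C([0,T];U)$. Every $u\in\mathcal M$ has the form $u=v\,\mu$, where $\mu=|u|$ and $\|v(t)\|_U=1$ for $\mu$-almost every $t$. It belongs to $L^1(0,T;U)$ if and only if $\mu$ is absolutely continuous.

A *test wave* is a solution $\varphi\in C^\infty(\mathbb R\times\overline\Omega)$ of the wave equation that vanishes on $\mathbb R\times\Gamma$. We denote its energy norm by $\|\varphi\|_E$. For $z=(y_0,y_1)\in X$, let

$$[z,\varphi]_t=\langle y_1,\varphi(t)\rangle-\langle y_0,\varphi_t(t)\rangle .$$

We say that $u\in\mathcal M$ *steers* $z_0\in X$ to $z_1\in X$ if

$$\int_{[0,T]}\langle\partial_\nu\varphi,du\rangle=[z_0,\varphi]_0-[z_1,\varphi]_T\qquad\text{for all test waves }\varphi. \tag{2}$$

This is the usual definition by transposition. Every $L^2$-control steers $z_0$ to a state in $X$ [12]. For an $L^1$-control, it is a restriction that the terminal state lies in $X$.

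As in [1], the system is called *exactly controllable* if there is $C_1>0$ such that every $z_0\in X$ can be steered to every $z_1\in X$ by a control with

$$\|u\|_{L^1(0,T;U)}\le C_1(\|z_0\|_X+\|z_1\|_X). \tag{3}$$

This holds under the geometric control condition [13]. An example is a convex domain with $\Gamma_0=\Gamma$ and $T>\operatorname{diam}\Omega$.

For $z_0\in X$ and $\gamma>0$, we consider the two problems of [1, Section 4]:

$$\mathbf{EC1}:\quad \inf\ \|u\|_{L^1(0,T;U)}\quad\text{subject to: $u$ steers $z_0$ to $0$},$$

$$\mathbf{EP1}:\quad \inf\ \|u\|_{L^1(0,T;U)}+\gamma\|z_1\|_X\quad\text{subject to: $u$ steers $z_0$ to $z_1\in X$}.$$

### 2.2. Normal rays and the critical time

The *normal ray* of $x\in\Gamma$ starts at $x$ with velocity $-\nu(x)$ and is reflected at $\Gamma$ by the billiard law. As long as its reflections are transversal, we write $\ell_k(x)$, $x_k(x)$ and $\vartheta_k(x)$ for the time, the point and the angle of incidence of the $k$th reflection.

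The functions $\ell_k$ and $x_k$ are smooth. The first variation formula gives

$$d\ell_k=\eta_k\cdot dx_k, \tag{4}$$

where $\eta_k$ is the tangential part of the velocity at $x_k$. Thus $|\eta_k|=\sin\vartheta_k$. We put $J_k=|\det dx_k|$.

A *focal point* is a point of the ray where the map from $(x,t)$ to the position of the ray is singular. Let $m_k(x)$ be the number of focal points before the time $\ell_k(x)$, counted with multiplicity.

**Definition 1**
A point $x\in\Gamma_0$ is *regular up to time $T$* if its normal ray meets $\Gamma$ only finitely often during $(0,T]$, always transversally and with $J_k(x)\ne0$. Its $k$th reflection is an *echo* if $x_k(x)\in\Gamma_0$, $\vartheta_k(x)=0$ and $m_k(x)$ is even.

The *critical time* $T_*\in(0,\infty]$ is the supremum of all $T$ such that almost every $x\in\Gamma_0$ is regular and has no echo up to time $T$.

### 2.3. Geometric optics

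For boundary data $h$ with compact support in $\mathbb R\times\Gamma$, let $y^+[h]$ and $y^-[h]$ be the solutions of the wave equation with these Dirichlet data that vanish in the far past and in the far future, respectively. Define

$$Wh=\tfrac12\big(y^+[h]-y^-[h]\big),\qquad \mathcal Gh=\partial_\nu Wh .$$

Both operators commute with translations in time. If $h$ is smooth, then $Wh$ is a test wave. For $h$ supported in a fixed bounded time interval, we have by [12]

$$\|Wh\|_E\le C\|h\|_{H^1(\mathbb R\times\Gamma)}. \tag{5}$$

Let $H$ be the Hilbert transform in $t$, with symbol $-i\operatorname{sgn}\tau$. Let $\mathcal H=\{|\xi|<|\tau|\}\subset T^*(\mathbb R\times\Gamma)$ be the hyperbolic region. For convex $\Omega$, let $L_j(x,\eta)$ be the total length of the first $j$ chords of the billiard ray that leaves $x\in\Gamma$ with tangential velocity $\eta$, where $|\eta|<1$.

The next lemma states the classical parametrix for transversal reflection [14–16] in the two forms that we need. For the formulation in terms of Dirichlet-to-Neumann maps, see also [17].

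**Lemma 1**

(a) Let $x^0$ be regular up to a time $T'$ that is not one of its reflection times. Choose a neighborhood $V$ of $x^0$ on which the number $K$ of reflections before $T'$ and the indices $m_k$ are constant, and on which each $x_k$ is a diffeomorphism. Put $\phi_k=\ell_k\circ x_k^{-1}$. For real $a\in C_c^\infty(V)$, define $b_k\in C_c^\infty(x_k(V))$ by

$$b_k\circ x_k=\pm(J_k\cos\vartheta_k)^{-1/2}\,a, \tag{6}$$

with a suitable sign that does not depend on $a$.

Near the $k$th reflection, $y^+[\delta\otimes a]$ is the sum of an incident wave and a reflected wave. They solve the wave equation up to smooth errors, and they are singular only on the incoming and the outgoing rays, respectively. The boundary value of the incident wave is

$$b_k(x)\,(H^{m_k}\delta)(t-\phi_k(x))+r_k(t,x). \tag{7}$$

Moreover, for $|t|<T'$ we have $\mathcal G(\delta\otimes a)=\partial_tE$, where

$$E=a\,\delta(t)+\sum_{k=1}^K a_k\Big[(H^{m_k}\delta)(t-\phi_k)+(H^{m_k}\delta)(-t-\phi_k)\Big]+r \tag{8}$$

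and $a_k\circ x_k=-\cos\vartheta_k\;b_k\circ x_k$. The remainders $r_k$ and $r$ are square integrable in $t$, uniformly in $x$.

(b) Let $\Omega$ be convex. Let $Q$ be a pseudodifferential operator of order $-1$ on $\mathbb R\times\Gamma$, with compactly supported kernel and microsupport in $\mathcal H$. On bounded time intervals, $\mathcal GQ$ is a finite sum $\sum_jG_j$ of Fourier integral operators of order $0$, up to a smoothing operator.

The operator $G_j$ is associated with the canonical transformation that follows a ray to its $j$th reflection, $j\in\mathbb Z$. For $j\ne0$, this transformation changes the time coordinate of $(t,x,\tau,\xi)$ to $t\pm L_{|j|}(x,\mp\xi/\tau)$, where $\pm$ is the sign of $j$. Finally, $G_0=N_0Q$, where $N_0$ is a pseudodifferential operator of order $1$ that is elliptic in $\mathcal H$ and does not depend on $Q$.

We recall where the terms in (a) come from. Since $J_k\neq0$, the wave is conormal to its front near the $k$th reflection. The transport equation says that the squared leading amplitude, multiplied by the cross-section $J_k\cos\vartheta_k$ of the ray tube, is constant. This gives (6). Each reflection changes the sign, and each focal point contributes the Maslov factor $\pm i\operatorname{sgn}\tau$. To leading order, the normal derivative of the total wave is $-2\cos\vartheta_k\,\partial_t$ applied to (7). The terms of (8) at negative times follow by time reversal. All remaining terms in (7) and (8) have symbols of size $O(|\tau|^{-1})$.

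### 2.4. Every exact control is a function

We need a local form of the theorem of F. and M. Riesz. That theorem states that a finite complex measure on $\mathbb R$ is absolutely continuous if its Fourier transform vanishes on a half-line [7].

**Lemma 2**
Let $\rho$ and $\rho'$ be real finite measures on $\mathbb R$ with compact support, and let $I$ be an open interval. If $\rho-H\rho'\in L^2(I)$, then $\rho$ is absolutely continuous on $I$.

*Proof*
Let $\chi\in C_c^\infty(I)$ be real. The commutator $\chi H-H\chi$ has the kernel $(\chi(t)-\chi(s))/(\pi(t-s))$, so it maps $\rho'$ into $L^2(\mathbb R)$. Hence $\chi\rho-H(\chi\rho')\in L^2(\mathbb R)$.

It follows that the measure $\sigma=\chi(\rho+i\rho')$ satisfies $\hat\sigma\in L^2(0,\infty)$. Define $f\in L^2(\mathbb R)$ by $\hat f=1_{(0,\infty)}\hat\sigma$. Both $\sigma-f$ and $(t-i)^{-1}$ have their spectrum in $(-\infty,0]$. Their product is a finite measure with the same property, so it is absolutely continuous. Therefore $\sigma$ is absolutely continuous, and so is its real part $\chi\rho$. □

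**Theorem 1**
Assume that $T<T_*$. If $u\in\mathcal M$ steers a state $z_0\in X$ to a state $z_1\in X$, then $u\in L^1(0,T;U)$.

*Proof*
Write $u=v\mu$, and regard $u$ also as a real measure on $[0,T]\times\Gamma_0$. Fix $T''\in(T,T_*)$, and let $x^0\in\Gamma_0$ be regular up to time $T''$. Choose $T'\in(T,T'')$ that is not a reflection time of $x^0$. Let $V\subset\Gamma_0$ and $a$ be as in Lemma 1(a). Put $I=(-\varepsilon,T+\varepsilon)$, where $0<\varepsilon<T'-T$.

Let $g\in C_c^\infty(I)$ and $f=g'$. Inserting the test wave $W(g\otimes a)$ in (2) and using (5), we get

$$\Big|\int\langle\mathcal G(g\otimes a),du\rangle\Big|\le C\|f\|_{L^2}. \tag{9}$$

For $t\in[0,T]$, formula (8) gives

$$\mathcal G(g\otimes a)=a\,f(t)+\sum_{k=1}^Ka_k\Big[(H^{m_k}f)(t-\phi_k)+(-1)^{m_k}(H^{m_k}f)(t+\phi_k)\Big]+f*_t r .$$

The last term is bounded pointwise by $C\|f\|_{L^2}$.

Let $\rho_0=\langle v,a\rangle\mu$. Let $\rho_k^\pm$ be the image of the measure $a_ku$ under the map $(t,x)\mapsto t\pm\phi_k(x)$, and put $\rho_k=\rho_k^-+(-1)^{m_k}\rho_k^+$. These are real finite measures with compact support. By (9),

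$$\Big|\int f\,d\rho_0+\sum_{k=1}^K\int H^{m_k}f\,d\rho_k\Big|\le C\|f\|_{L^2} \tag{10}$$

for all $f\in C_c^\infty(I)$ with mean value zero. By subtracting a multiple of a fixed bump function, we obtain (10) for all $f\in C_c^\infty(I)$.

Suppose that $m_k$ is even. By (4), the critical points of $\phi_k$ in $\Gamma_0\cap x_k(V)$ are the images under $x_k$ of points whose $k$th reflection is an echo. Since $T'<T_*$, they form a null set. Thus, for every null set $Z\subset\mathbb R$ and every $t$, the set

$$\{x\in\Gamma_0\cap x_k(V):\ t\pm\phi_k(x)\in Z\}$$

is a null set of $\Gamma$. Integrating $|a_kv(t)|$ over this set, and then with respect to $\mu$, we get $|\rho_k^\pm|(Z)=0$. So $\rho_k$ is absolutely continuous whenever $m_k$ is even.

We have $H^2=-1$ and $H^*=-H$. Therefore (10) says that $\rho-H\rho'\in L^2(I)$, where $\rho-\rho_0$ is a signed sum of the $\rho_k$ with even $m_k$, and $\rho'$ is a signed sum of those with odd $m_k$. By Lemma 2, $\rho$ is absolutely continuous on $I$. Hence so is $\rho_0$.

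Let $\mu_s$ be the singular part of $\mu$. We have shown that $\langle v(t),a\rangle=0$ for $\mu_s$-almost every $t$. Countably many of the sets $V$ cover $\Gamma_0$ up to a null set, so countably many of the functions $a$ span a dense subspace of $U$. Thus $v(t)=0$ for $\mu_s$-almost every $t$. Since $\|v(t)\|_U=1$, this means that $\mu_s=0$. □

### 2.5. Existence of optimal controls

**Theorem 2**
Assume that $T<T_*$, and let $z_0\in X$. Then **EP1** has a solution for every $\gamma>0$, and **EC1** has a solution whenever it has a feasible control. If the system is exactly controllable and $\gamma>C_1$, the two problems have the same nonempty set of optimal controls.

*Proof*
The control $u=0$ is feasible for **EP1**. A minimizing sequence $(u_j,z_{1,j})$ is bounded in $\mathcal M\times X$, so a subsequence converges weakly* to a pair $(u,z_1)$. Equation (2) passes to the limit, and both norms are lower semicontinuous. By Theorem 1, $u\in L^1(0,T;U)$. Hence $u$ solves **EP1**. The same argument with $z_1=0$ applies to **EC1**.

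The last assertion follows as in [1, Theorem 5]. If $z_1\ne0$, add to $u$ a control that steers $0$ to $-z_1$ and satisfies (3). This lowers the objective of **EP1** by at least $(\gamma-C_1)\|z_1\|_X$ and gives the terminal state $0$. □

## 3. CONVEX DOMAINS

In this section, $\Omega$ is convex and $d=\operatorname{diam}\Omega$. A chord through the interior of $\Omega$ is transversal to $\Gamma$ at both ends. A chord of length $d$ is normal to $\Gamma$ at both ends.

The domain has *constant width* if all pairs of parallel supporting hyperplanes have the same distance, which is then $d$. This is equivalent to $\ell_1\equiv d$. In that case, $x^*=x-d\,\nu(x)$ is called the point *opposite* to $x$.

### 3.1. Computation of the critical time

**Theorem 3**

(a) If $\Gamma$ is real analytic and $\Omega$ does not have constant width, then $T_*=\infty$.

(b) If $\Gamma$ is smooth and $\Omega$ has constant width, then $T_*=d$ when $n$ is odd and $\Gamma_0$ contains two opposite points. In all other cases, $T_*=2d$.

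(c) Consider the smooth convex bodies of positive curvature, with the $C^\infty$-topology on their support functions. A residual set of them has $T_*=\infty$ for every $\Gamma_0$.

*Proof*
(a) The billiard map $\beta$ is an analytic diffeomorphism of the open unit ball bundle of $\Gamma$. The map $x_k:\Gamma\to\Gamma$ is the composition of the zero section, $\beta^k$ and the bundle projection. It is therefore a homotopy equivalence of a sphere, and hence onto. By Sard's theorem, $J_k$ does not vanish identically. Since $\Gamma$ is connected and $x_k$ is analytic, $J_k\ne0$ almost everywhere. So almost every point is regular for all times.

Suppose that $d\ell_k$ vanishes on a set of positive measure. Then $\ell_k$ is constant. At an end point of a chord of length $d$, the normal ray runs back and forth along this chord. Hence $\ell_k\equiv kd$. No chord is longer than $d$, so $\ell_1\equiv d$, and $\Omega$ has constant width. This contradiction shows that $d\ell_k\ne0$ almost everywhere. By (4), almost no point has an echo.

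(b) The map $x\mapsto x^*$ is a smooth involution, and hence a diffeomorphism. Its differential has the eigenvalues $1-d\kappa_i(x)$, where the $\kappa_i$ are the principal curvatures. So $\kappa_i\ne1/d$. Since $\Omega$ lies in the ball of radius $d$ around $x^*$, we conclude that

$$\kappa_i(x)>1/d,\qquad i=1,\dots,n-1. \tag{11}$$

Thus every normal chord contains exactly $n-1$ focal points, at the distances $1/\kappa_i$. Every point is regular, and we have $\ell_k=kd$, $\vartheta_k=0$ and $m_k=k(n-1)$. Moreover, $x_1(x)=x^*$ and $x_2(x)=x$. The second reflection is always an echo. The first is an echo exactly if $n$ is odd and $x^*\in\Gamma_0$.

(c) Parametrize $\Gamma$ by its normal. The function $J_k\,|d\ell_k|$ is jointly continuous in the support function and the normal. So the measure of its zero set is upper semicontinuous in the support function. By the proof of (a), this measure is zero for analytic bodies whose width is not constant, and these are dense. Hence it is zero, for all $k$, on a residual set. □

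### 3.2. Nonexistence beyond the critical time

For $T>T_*$, two impulses can cancel each other's fronts. This alone does not exclude an optimal control in $L^1$: the same cancellation occurs for a string, where optimal controls exist [3]. For $n\ge2$, however, impulses that oscillate along $\Gamma$ are strictly cheaper than every function with the same effect.

**Theorem 4**
Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth body of constant width. Assume that $T>T_*$ and that the system is exactly controllable. Then there is a state $z_0\in X$ for which **EC1** has no solution, and **EP1** has no solution for $\gamma>C_1$. The infimum is attained in $\mathcal M$ by two impulses that are separated by the time $T_*$.

*Proof*
Write $\ell=T_*=kd$, with $k\in\{1,2\}$, and let $\|\cdot\|$ be the norm of $L^2(\Gamma)$. We place the impulses at the times $0$ and $\ell$, and translate them at the end.

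*Step 1: a pair of impulses that generates a state in $X$.* Choose $V\subset\Gamma_0$ as in Lemma 1(a), with $T'$ slightly larger than $\ell$, such that the $k$th reflection of every point of $V$ is an echo. For $a\in C_c^\infty(V)$, the boundary value (7) has the form $\delta(t-\ell)\,Sa+r_k$. By (6),

$$(Sa)\circ x_k=\pm J_k^{-1/2}a,\qquad Sa\in C_c^\infty(\Gamma_0),\qquad \|Sa\|=\|a\| .$$

Define

$$u_a=\delta_0\,a+\delta_\ell\,Sa. \tag{12}$$

For $t$ near $\ell$, subtract the incident wave from $y^+[u_a]$. The difference is smooth for $t<\ell$. It solves the wave equation with a smooth source and with the boundary value $-r_k\in L^2$. So its state belongs to $X$ also after the time $\ell$. The incident wave is smooth on $\overline\Omega$ for $t>\ell$. Hence $u_a$ takes the zero state to a state in $X$.

Our aim is to find $a\ne0$ and a test wave whose normal derivative $\psi$ satisfies

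$$\psi(0)=a,\qquad\psi(\ell)=Sa,\qquad\|\psi(t)\|<\|a\|\quad\text{for }t\in[-T,T]\setminus\{0,\ell\}. \tag{13}$$

*Step 2: slightly oblique pulses.* By (11), the distance from $x$ has a nondegenerate maximum on $\Gamma$ at $x^*$. So $\eta\mapsto L_1(x,\eta)$ has the nondegenerate maximum $d$ at $\eta=0$. Since $L_j\le L_1+(j-1)d$, the function $L_j(x,\cdot)$ has the nondegenerate maximum $jd$ there.

Fix $j_0$ with $(j_0-1)d>2T$. By compactness, we can choose $M\ge2$ such that, for $x\in\Gamma$, $0<|\eta|\le1/M$ and $1\le j\le j_0$,

$$(j-\tfrac12)d<L_j(x,\eta)<jd,\qquad s\mapsto L_j(x,s\eta)\ \text{ is strictly decreasing on }[0,1]. \tag{14}$$

For $j>j_0$ we then have $L_j(x,\eta)>2T$. The numbers $\pm L_j(x,\eta)$ with $1\le j\le j_0$ and $1/(2M)\le|\eta|\le1/M$ form a compact set that does not meet $d\,\mathbb Z$. Let $\varepsilon_0\in(0,d/4)$ be smaller than its distance from $d\,\mathbb Z$.

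Choose a real even Schwartz function $g$ with $g(0)=1$, whose Fourier transform is nonnegative and supported in $1\le|\tau|\le2$. Then $g''(0)<0$ and $|g(s)|<1$ for $s\ne0$. So, for some $c>0$,

$$g(s)^2\le1-c\min(1,s^2). \tag{15}$$

Let $\Lambda=(1-\Delta_\Gamma)^{1/2}$, and let $\zeta\in C_c^\infty(-d/2,d/2)$ be real and equal to $1$ on $[-\varepsilon_0,\varepsilon_0]$. For a real distribution $w$ on $\Gamma$, put

$$P_0w=\zeta(t)\,g(Mt\Lambda)w,\qquad P_1w=t\,P_0w .$$

At $t=0$, the value and the time derivative of $P_0w$ are $(w,0)$. Those of $P_1w$ are $(0,w)$.

Both distributions are smooth for $t\neq0$. Moreover, $g(Mt\Lambda)w$ is a superposition of the solutions $e^{isMt\Lambda}w$ of the equations $(\partial_t^2+s^2M^2\Lambda^2)h=0$, where $1\le|s|\le2$. Hence the wave front sets of $P_0w$ and $P_1w$ lie in

$$\mathcal C=\{t=0,\ M|\xi|\le|\tau|\le2M|\xi|\}\subset\mathcal H .$$

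Choose $Q$ in Lemma 1(b) such that $G_0$ is microlocally the identity near $\mathcal C$. Define

$$\Psi_iw=\operatorname{Re}\,\mathcal GQP_iw,\qquad i=0,1 .$$

For smooth $w$, this is the normal derivative of a test wave. By Lemma 1(b) and the choice of $\varepsilon_0$, we have the following property.

(A) On the three intervals $|t|\le\varepsilon_0$ and $|t\pm\ell|\le\varepsilon_0$, the operators $\Psi_i-P_i$ are smoothing.

*Step 3: the reflected pulses are small at each instant.* We call a family that depends on $\lambda\to\infty$ *negligible* if it is $O(\lambda^{-N})$ in $C^N$ for every $N$. We say that a bounded family $w_\lambda\in L^2(\Gamma)$ *has frequency $\lambda$* if, for some $c_0>0$, its part with $\Lambda$-spectrum outside $[c_0\lambda,\lambda/c_0]$ is negligible. Smoothing operators map such families to negligible ones. We claim:

(B) If $w_\lambda$ has frequency $\lambda$, then $\sup_{|t|\le2T}\|(\Psi_0-P_0)w_\lambda(t)\|\to0$.

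It suffices to treat $f_\lambda=G_jP_0w_\lambda$ for $0<|j|\le j_0$, and to show that $\|f_\lambda(t_\lambda)\|\to0$ whenever $t_\lambda\to t_1$. After passing to a subsequence, we may assume that $w_\lambda$ has a semiclassical measure $m(dx,d\xi)$ at the scale $1/\lambda$ [18].

The family $\lambda^{1/2}P_0w_\lambda$ is bounded in $L^2(\mathbb R\times\Gamma)$ and concentrates at $t=0$. By Plancherel's theorem in $t$ and the functional calculus for $\Lambda/\lambda$, its semiclassical measure is

$$\delta_0(dt)\ \frac{\hat g\big(\tau/(M|\xi|)\big)^2}{2\pi M^2|\xi|^2}\ d\tau\ m(dx,d\xi). \tag{16}$$

Apply Egorov's theorem to $G_j^*\chi(t)G_j$, for $\chi\in C_c^\infty(\mathbb R)$. It shows that the weak limit of the measures $\lambda\|f_\lambda(t)\|^2dt$ is bounded by a constant times the image of (16) under the arrival time $\pm L_{|j|}(x,\mp\xi/\tau)$.

For fixed $(x,\xi)$, the arrival time takes each value for at most two values of $\tau$ in the support of (16), by (14). Since (16) is absolutely continuous in $\tau$, the image has no atoms. With $I_\lambda=[t_\lambda,t_\lambda+1/\lambda]$, it follows that

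$$\lambda\|f_\lambda\|^2_{L^2(I_\lambda\times\Gamma)}\to0 .$$

Also $\|\partial_tf_\lambda\|_{L^2(I_\lambda\times\Gamma)}\le C\|P_0w_\lambda\|_{H^1}\le C\lambda^{1/2}$. Therefore

$$\|f_\lambda(t_\lambda)\|^2\le\lambda\|f_\lambda\|_{L^2(I_\lambda\times\Gamma)}^2+2\|f_\lambda\|_{L^2(I_\lambda\times\Gamma)}\|\partial_tf_\lambda\|_{L^2(I_\lambda\times\Gamma)}\to0 .$$

This proves (B).

*Step 4: exact interpolation.* For $\mathbf w=(w_1,w_2,w_3,w_4)$, put

$$\psi(t)=\Psi_0w_1(t)+\Psi_1w_2(t)+\Psi_0w_3(t-\ell)+\Psi_1w_4(t-\ell). \tag{17}$$

By (A),

$$\big(\psi(0),\psi'(0),\psi(\ell),\psi'(\ell)\big)=(1+R)\,\mathbf w,$$

where $R$ has a smooth kernel. By the Fredholm alternative, the range of $1+R$ in $L^2(\Gamma)^4$ is the orthogonal complement of finitely many smooth vectors. Hence $\mathbf a=(a,0,Sa,0)$ lies in this range if and only if $a\in C_c^\infty(V)$ is orthogonal to finitely many smooth functions on $V$.

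Choose $0\ne b\in C_c^\infty(V)$ and a smooth real function $\phi$ with $\nabla\phi\ne0$ on $\operatorname{supp}b$. This is where we need $n\geq 2$. The function $b\cos(\lambda\phi)$ satisfies the orthogonality conditions up to errors $O(\lambda^{-N})$, for every $N$. We can thus satisfy them exactly with

$$a=b\cos(\lambda\phi)+\text{a negligible element of a fixed finite-dimensional subspace of }C_c^\infty(V).$$

Then $\|a\|\to\|b\|/\sqrt2$, and both $a$ and $Sa$ have frequency $\lambda$.

The vector $-R\mathbf a=\mathbf a-(1+R)\mathbf a$ is negligible and lies in the range of $1+R$. Let $\mathbf e$ be the solution of minimal norm of $(1+R)\mathbf e=-R\mathbf a$. Its $L^2$-norm is $O(\lambda^{-N})$ for every $N$. Since $\mathbf e=-R(\mathbf e+\mathbf a)$, it is smooth and negligible. We take $\mathbf w=\mathbf a+\mathbf e$ in (17). Then $\psi$ is the normal derivative of a test wave, and

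$$\psi(0)=a,\qquad \psi(\ell)=Sa,\qquad\psi'(0)=\psi'(\ell)=0 .$$

On $|t|\le\varepsilon_0$, the difference $\psi(t)-g(Mt\Lambda)a$ is negligible by (A). It vanishes at $t=0$ together with its derivative, so its norm is $o(1)\,t^2$. With (15), we obtain for some $c'>0$ and all large $\lambda$

$$\|\psi(t)\|\le\big(1-c'\min(1,\lambda^2t^2)\big)\|a\|+o(1)\,t^2<\|a\|,\qquad0<|t|\le\varepsilon_0 .$$

The same argument applies near $\ell$, because $\|Sa\|=\|a\|$.

On the rest of $[-T,T]$, the functions $P_0a(t)$ and $P_0Sa(t-\ell)$ are negligible. By (B), $\|\psi(t)\|\to0$ uniformly there. So (13) holds for a sufficiently large $\lambda$, which we now fix.

*Step 5: conclusion.* Translate $u_a$ and $\psi$ in time so that both impulses lie in $(0,T)$. By Step 1 and the reversibility of the free wave equation, $u_a$ steers some state $z_0\in X$ to $0$.

Let $u\in L^1(0,T;U)$ also steer $z_0$ to $0$. By (2), (12) and (13),

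$$2\|a\|^2=\int\langle\psi,du_a\rangle=\int_0^T\langle\psi,u\rangle\,dt<\|a\|\,\|u\|_{L^1(0,T;U)} .$$

So every feasible control for **EC1** costs more than $2\|a\|=\|u_a\|_{\mathcal M}$.

On the other hand, convolve $u_a$ in time with a smooth probability density of small support. The result is a smooth control of cost $2\|a\|$. The state that it steers to $0$ is the corresponding time average of the free trajectory through $z_0$. This average tends to $z_0$ in $X$ as the support shrinks. By (3), the difference can be corrected at a cost that tends to $0$.

Hence the infimum of **EC1** is $2\|a\|$, and it is not attained. The assertion on **EP1** follows from the last paragraph of the proof of Theorem 2, which does not use $T<T_*$. □

### 3.3. Example 1: ellipsoids, the disk and the ball

Let $\Gamma_0=\Gamma$ and $T>d$, so that the system is exactly controllable. Theorems 2–4 give the following answers for **EC1**.

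| Domain | A solution exists for every $z_0\in X$ | Some $z_0\in X$ has no solution |
|---|---|---|
| Ellipsoid that is not a ball | all $T>d$ | never |
| Unit ball, $n$ even (such as the disk) | $2<T<4$ | $T>4$ |
| Unit ball, $n\ge3$ odd | no $T>2$ | all $T>2$ |

In the disk, a front that has crossed the center arrives as the Hilbert transform of an impulse. No measure can cancel it until it has crossed the center a second time.

## 4. DISTRIBUTED CONTROL

If the control operator is bounded, a single impulse already generates a state of finite energy. So the mechanism of Theorem 1 is absent. We show that concentration in time is then the generic case.

### 4.1. Generic nonexistence

Let $Y$ and $U$ be real separable Hilbert spaces, with $\dim Y=\infty$. Let $A$ be a positive definite self-adjoint operator in $Y$ with compact resolvent, and let $B:U\to Y$ be bounded. We consider

$$y''+Ay=Bu \tag{18}$$

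in the state space $X=D(A^{1/2})\times Y$. We define $\mathcal M$, exact controllability, **EC1** and **EP1** as before. This setting is covered by [1, Theorem 5].

**Theorem 5**
Assume that (18) is exactly controllable in time $T$. Then there is a residual set of states $z_0\in X$ for which every control of minimal norm in $\mathcal M$ that steers $z_0$ to $0$ is singular with respect to the Lebesgue measure. For these states, **EC1** has no solution, and **EP1** has no solution for $\gamma>C_1$.

*Proof*
We identify $X'$ with the space of solutions $\varphi\in C(\mathbb R;Y)$ of $\varphi''+A\varphi=0$ with initial data in $Y\times D(A^{1/2})'$. The pairing with $z=(y_0,y_1)$ is

$$\langle z,\varphi\rangle=\langle y_0,\varphi'(0)\rangle-\langle y_1,\varphi(0)\rangle .$$

Let $\mathcal Lu\in X$ be the state that $u\in\mathcal M$ steers to $0$. Then $\langle\mathcal Lu,\varphi\rangle=\int\langle B^*\varphi,du\rangle$.

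By weak* compactness, the minimum

$$N(z)=\min\{\|u\|_{\mathcal M}:\mathcal Lu=z\}$$

is attained. By (3) and the boundedness of $B$, $N$ is an equivalent norm on $X$. Its dual norm is

$$N^*(\varphi)=\max_{0\le t\le T}\|B^*\varphi(t)\| .$$

The infimum over $L^1$-controls defines an equivalent norm with the same dual norm. So it also equals $N(z)$.

For $\delta>0$, let $\mathcal O_\delta$ be the set of $z\in X$ for which there exist $\varphi$ with $N^*(\varphi)\le1$ and $\kappa>0$ such that

$$\big|\{t\in[0,T]:\|B^*\varphi(t)\|>1-\kappa\}\big|<\delta,\qquad N(z)-\langle z,\varphi\rangle<\kappa\delta. \tag{19}$$

This set is open. If $z\in\mathcal O_\delta$ and $u$ is optimal for $z$, then

$$\int(1-\|B^*\varphi\|)\,d|u|\le N(z)-\langle z,\varphi\rangle<\kappa\delta .$$

So $|u|$ has mass less than $\delta$ outside a set of Lebesgue measure less than $\delta$. Therefore, if $z\in\bigcap_j\mathcal O_{1/j}$, every optimal measure is singular. If also $z\neq0$, none of them belongs to $L^1(0,T;U)$. By [1, Theorem 5] and Baire's theorem, it remains to show that $\mathcal O_\delta$ is dense.

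Let $z\ne0$, and let $u$ be optimal for $z$. Choose $\varphi$ with $N^*(\varphi)=1$ and $\langle z,\varphi\rangle=N(z)$. With $\mu=|u|$, we then have $u=B^*\varphi\,\mu$, and $\|B^*\varphi\|=1$ on $\operatorname{supp}\mu$.

Let $e_k$ be orthonormal eigenvectors of $A$ with eigenvalues $\omega_k^2\to\infty$. The equivalence of norms, applied to $\cos(\omega_kt)e_k$, gives $\|B^*e_k\|\ge c>0$. For $\varepsilon\in(0,1)$, put

$$\varphi_k(t)=\varphi(t)+\varepsilon\cos(\omega_kt)\,\frac{e_k}{\|B^*e_k\|}.$$

The set $BB^*\varphi([0,T])$ is compact, and $e_k\to0$ weakly. Hence, as $k\to\infty$,

$$\|B^*\varphi_k(t)\|^2=\|B^*\varphi(t)\|^2+\varepsilon^2\cos^2(\omega_kt)+o(1) \tag{20}$$

uniformly on $[0,T]$.

Let $\mu_k$ be the image of $\mu$ under rounding down to a multiple of $\pi/\omega_k$. Define $z_k=\mathcal L(B^*\varphi_k\,\mu_k)$ and $N_k=N^*(\varphi_k)$. By (20), $\|B^*\varphi_k\|^2\to1+\varepsilon^2$ uniformly on $\operatorname{supp}\mu_k$, and $N_k^2\to1+\varepsilon^2$. Thus

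$$0\le N(z_k)-\langle z_k,\varphi_k/N_k\rangle\le\int\Big(\|B^*\varphi_k\|-\frac{\|B^*\varphi_k\|^2}{N_k}\Big)\,d\mu_k\to0 .$$

Fix $\kappa\in(0,1)$. For large $k$, (20) shows that the inequality $\|B^*\varphi_k(t)\|>(1-\kappa)N_k$ implies $\varepsilon^2\sin^2(\omega_kt)\le5\kappa$. For large $k$, the set of such $t$ has measure at most $2T\sqrt{5\kappa}/\varepsilon$. Choose $\kappa$ so that this is less than $\delta$. Then $z_k$ and $\varphi_k/N_k$ satisfy (19) for all large $k$, so $z_k\in\mathcal O_\delta$.

Finally, the map $t\mapsto\mathcal L(B^*\varphi(t)\,\delta_t)$ is uniformly continuous from $[0,T]$ to $X$. Hence $\mathcal L(B^*\varphi\,\mu_k)\to z$, and

$$\limsup_{k\to\infty}N(z_k-z)\le\varepsilon N(z).$$

Since $\varepsilon$ is arbitrary, $\mathcal O_\delta$ is dense. □

### 4.2. Example 2: the wave equation with interior control

Theorem 5 applies to $y_{tt}-\Delta y=1_\omega u$ with homogeneous Dirichlet conditions, $X=H_0^1(\Omega)\times L^2(\Omega)$ and $U=L^2(\omega)$, whenever this system is exactly controllable. This includes the case $\omega=\Omega$.

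Thus, on an ellipse that is not a disk and for $T>d$, a generic state of finite energy has no $L^1$-norm minimal interior control, even if the control acts everywhere. In contrast, every state in $L^2\times H^{-1}$ has an $L^1$-norm minimal control on the boundary $\Gamma$.

## 5. CONCLUSION

For Dirichlet boundary control, the end conditions alone force a measure to be an integrable function, as long as the horizon is shorter than the critical time. The constrained problem, if it is feasible, and the penalized problem then have solutions in $L^1(0,T;U)$. Among convex domains with analytic boundary, the critical time is finite only for bodies of constant width. For these, under exact controllability, it is the threshold for existence. For exactly controllable systems with distributed control, the optimal measures are generically singular.

Three questions remain open. We have not decided the case $T=T_*$. For general smooth domains, we have shown only that $T<T_*$ is sufficient. Finally, Theorem 5 concerns generic states of finite energy, and it does not describe the optimal measures of smoother states.
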